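# SHORT PROOFS FOR k-MEDIANS LINKAGE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linkage methods `r-msi` and `f-msi` were recently proposed as fast ways of building hierarchical clusterings with small k-medians cost. Their analysis shows that `r-msi` is an 8-approximation on well-separated instances, by matching its merges with pairs of consecutive pieces of the optimal clusters.

We replace this matching with the pigeonhole principle. The proof needs one metric inequality and one counting lemma, and it lowers the factor from 8 to 4. We also give short proofs of the one-step guarantees of both methods, again with smaller constants, and of the $O((m+n\sqrt m)\log(m+n))$ running time of `f-msi` on graphs with $n$ vertices and $m$ edges. A one-line identity for the `f-msi` rule yields a simpler exact implementation that takes $O((m+n)\log n)$ time.

## 1 INTRODUCTION

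A linkage method clusters $n$ points from the bottom up. It begins with singletons and repeatedly joins the two clusters that are closest under some linkage distance, so a single run gives a $k$-clustering for every $k$.

For the k-medians objective, the obvious rule is to make the merge that raises the cost least. This is the method `msi` of Schubert (2021), which takes cubic time. Anonymous (2026), hereafter *the source*, introduces two faster relatives. The first, `r-msi`, prices a merge using only the two existing medoids. The second, `f-msi`, uses only cluster sizes and inherited representatives.

Such rules are hard to analyze because they can join points from different optimal clusters, even on well-separated inputs. Each of these merges must be paid for, and no part of the optimal cost can be used too often. We show that one sorted list is enough to organize the payments.

### 1.1 Our Contributions

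The source does not label one theorem as its main result. We take this to be its Theorem 3.2, the only one that compares an algorithm's output with the optimum. Because the source emphasizes `f-msi`, we also reprove its principal results on that method.

- **Approximation.** We prove Theorem 3.2 of the source with factor 4 in place of 8. The original proof orders the pieces of each optimal cluster by merge time and pairs each piece with its successor. It then separates two kinds of iterations and constructs a bijection for the second kind. All of this is replaced by one fact: among any $k+1$ active clusters, two lie in the same optimal cluster.

- **One-step guarantees.** We reprove Theorems 3.3 and 4.2 of the source in a few lines each. The factor 5 becomes 4, and $8\alpha+3$ becomes $4\alpha+1$ with no case analysis.

- **Running time.** We reprove Theorem 4.5 of the source, for the same algorithm, using one size threshold in place of a double sum split by degree and merge index. We also give an implementation with a shorter analysis and a nearly linear running time.

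**Limitations.** We do not claim that the constants are tight, and the approximation guarantee still assumes separation. We do not revisit the dense or approximate implementations in the source.

### 1.2 Related Work

**Guarantees for greedy clustering.** The proofs in the source are the only earlier proofs of these theorems that we know. The closest predecessor is the analysis of Ward's method under weak center separation by Großwendt et al. (2019), which also builds a bijection between merges.

We keep two ideas found in both papers. One is to account separately for merges inside an optimal cluster. The other is an exchange argument restricting merges across optimal clusters (Lemma 14 of Großwendt et al.; Proposition C.3 of the source). The passage from center separation to strict separation is Proposition C.2 of the source.

Our metric inequality is the one in Lemma 2.1 of Chrobak et al. (2005), where it is used for the reverse greedy algorithm. Applying the pigeonhole principle to $k+1$ objects is familiar from Gonzalez (1985). Every borrowed step is proved below.

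**Linkage methods on graphs.** Keeping one heap entry per cluster is a standard technique (Müllner, 2011; Dhulipala et al., 2021). With size-dependent linkages, the obstacle is that a growing cluster changes its distance to many neighbors. We show that, for `f-msi`, the key of a cluster can ignore the sizes of its neighbors. Our analysis of the source's own implementation shares with the original the observation that few clusters can be large.

## 2 PRELIMINARIES

Let $\mathcal X$ be a set of $n$ points in a metric space with distance $\mathtt{dist}$. For a point $p$ and a cluster $C$, write $\mathtt{dsum}(p,C)=\sum_{x\in C}\mathtt{dist}(p,x)$. A *medoid* $m_C$ minimizes $\mathtt{dsum}(p,C)$ over $p\in C$. We set $\mathtt{cost}(C)=\mathtt{dsum}(m_C,C)$, and the cost of a clustering is the sum of the costs of its clusters.

**Linkage Methods.** The clusters of the current partition are called *active*. Each iteration replaces an active pair of minimum linkage distance by its union. The linkage distance of `msi` is $\mathtt{cost}(A\cup B)-\mathtt{cost}(A)-\mathtt{cost}(B)$. Throughout, ties may be broken arbitrarily.

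**Inversions.** A run has an *inversion* if some merge has a smaller linkage distance than the preceding merge.

## 3 THE `r-msi` ALGORITHM

The linkage distance of `r-msi` is the price of moving one cluster to the medoid of the other:

$$\mathtt{dist}_r(A,B)=\min\{\mathtt{dsum}(m_A,B)-\mathtt{cost}(B),\ \mathtt{dsum}(m_B,A)-\mathtt{cost}(A)\}.$$

Both $m_A$ and $m_B$ are candidates for the medoid of $A\cup B$, so

$$\mathtt{cost}(A\cup B)\le \mathtt{cost}(A)+\mathtt{cost}(B)+\mathtt{dist}_r(A,B). \tag{1}$$

**Theoretical Analyses.** The main theorem concerns the following class of instances.

**Definition 3.1.** A clustering $C_1,\dots,C_k$ of $\mathcal X$ has *weak $\delta$-center separation* if there are points $c_1,\dots,c_k\in\mathcal X$ with $\mathtt{dist}(c_i,c_j)\ge\delta\max_{x\in C_j}\mathtt{dist}(x,c_j)$ whenever $i\ne j$.

**Theorem 3.2.** *Let $\epsilon>0$, and let $\mathcal C^*$ be a $k$-clustering with weak $(4+\epsilon)$-center separation. Then the $k$-clustering built by `r-msi` has cost at most $4\,\mathtt{cost}(\mathcal C^*)$.*

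Taking $\mathcal C^*$ to be optimal gives the theorem of the source. For the proof, we sort the maximal clusters that the algorithm builds inside clusters of $\mathcal C^*$ by their share of $\mathtt{cost}(\mathcal C^*)$. Among the remaining merges, the $t$-th from the end costs at most twice the $t$-th largest share.

The same metric inequality also compares single steps of `r-msi` and `msi`. Both theorems are proved in Appendix B.

**Theorem 3.3.** *Let $\mathcal C^r$ and $\mathcal C^m$ result from one step of `r-msi` and of `msi`, respectively, applied to the same partition of $\mathcal X$. Then $\mathtt{cost}(\mathcal C^r)\le4\,\mathtt{cost}(\mathcal C^m)$.*

## 4 THE `f-msi` ALGORITHM

In `f-msi`, every cluster $C$ has a representative $r_C\in C$, and a union keeps the representative of its larger part. The linkage distance is

$$\mathtt{dist}_f(A,B)=\min\{|A|,|B|\}\,\mathtt{dist}(r_A,r_B).$$

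**Theoretical Justification.** When the representatives are good, one step of `f-msi` is within a constant factor of one step of `msi`. The proof is in Appendix C.

**Theorem 4.1.** *Let $\alpha\ge1$, and let $\mathcal C$ be a partition of $\mathcal X$ in which every cluster satisfies $\mathtt{dsum}(r_C,C)\le\alpha\,\mathtt{cost}(C)$. Let $\mathcal C^f$ and $\mathcal C^m$ result from one step of `f-msi` and of `msi`, respectively, applied to $\mathcal C$. Then $\mathtt{cost}(\mathcal C^f)\le(4\alpha+1)\,\mathtt{cost}(\mathcal C^m)$.*

**Inversions.** Call a point $v$ *active* if it represents an active cluster, denoted $C_v$. Define

$$\pi(v)=|C_v|\cdot\min\{\mathtt{dist}(u,v): u\ne v \text{ is active}\}.$$

Then

$$\min_{u\ne v}\mathtt{dist}_f(C_u,C_v)=\min_v\pi(v), \tag{2}$$

because both sides equal the minimum of $|C_v|\,\mathtt{dist}(u,v)$ over *ordered* pairs of distinct active points.

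Clusters only grow and the set of active points only shrinks, so the right side of (2) never decreases. Hence `f-msi` has no inversions, which is Theorem 4.4 of the source.

### 4.1 Scalable Implementations

Now let the input be a weighted graph with $n$ vertices and $m\ge1$ edges. Adjacent vertices are at the distance given by their edge. All other pairs are at a distance $K$ that exceeds every edge weight. The triangle inequality is not needed here.

By (2), a minimizer of $\pi$ and the active point nearest to it form a valid `f-msi` merge. This proves the correctness of the following implementation.

**Algorithm 1** `f-msi` with one key per vertex

1. Sort each adjacency list by weight. Store the lists as doubly linked lists, with pointers between the two copies of each edge.
2. Put the vertices in a binary heap keyed by $\pi$. Thus the key of $v$ is $|C_v|$ times the first weight in its list, or $K|C_v|$ if the list is empty.
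3. While at least two vertices are active:
   - Let $v$ have minimum key. Let $u$ be the first vertex in its list, or any other active vertex if the list is empty.
   - Merge $C_u$ and $C_v$. Let $x$ be the surviving representative and $y$ the other one.
   - Delete $y$ from the heap and from the lists of its active neighbors. Update the keys of those neighbors and of $x$.

Steps 1 and 2 take $O((m+n)\log n)$ time. The iteration that deletes $y$ takes $O((1+\deg y)\log n)$ time, and no vertex is deleted twice. Summing over the vertices gives the following result.

**Theorem 4.2.** *Algorithm 1 implements `f-msi` exactly in $O((m+n)\log n)$ time.*

This already implies that `f-msi` can be run within the time bound of the source. Theorem 4.5 of the source concerns one particular implementation, however, which keeps edges in a lazily updated heap. Appendix D describes that implementation and proves the statement for it as well.

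**Theorem 4.3.** *The lazy edge-heap implementation of `f-msi` takes $O((m+n\sqrt m)\log(m+n))$ time.*

## A A USEFUL RESULT ABOUT METRIC SPACES

**Proposition A.1.** *For every point $c$ and all clusters $S$ and $T$:*

*(a) $\mathtt{cost}(S)\le2\,\mathtt{dsum}(c,S)$;*

*(b) $\mathtt{dist}_r(S,T)\le2\max\{\mathtt{dsum}(c,S),\mathtt{dsum}(c,T)\}$.*

*Proof.* If $\mathtt{dist}(c,p)\le\mathtt{dist}(c,q)$, then every point $x$ satisfies

$$\mathtt{dist}(x,p)\le\mathtt{dist}(x,c)+\mathtt{dist}(c,q)\le\mathtt{dist}(x,q)+2\,\mathtt{dist}(x,c).$$

For (a), let $p$ be a point of $S$ nearest to $c$, take $q=x$, and sum over $x\in S$.

For (b), assume by symmetry that $\mathtt{dist}(c,m_T)\le\mathtt{dist}(c,m_S)$. Taking $p=m_T$ and $q=m_S$ and summing over $x\in S$ gives $\mathtt{dsum}(m_T,S)-\mathtt{cost}(S)\le2\,\mathtt{dsum}(c,S)$. □

## B PROOFS OF SECTION 3

### B.1 Proof of Theorem 3.2

Call the clusters $C_1^*,\dots,C_k^*$ of $\mathcal C^*$ *classes*. We use the hypothesis only through the strict separation property of Balcan et al. (2008):

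$$\mathtt{dist}(x,y)<\mathtt{dist}(x,z)\qquad\text{for } x,y\in C_i^*,\ z\in C_j^*,\ i\ne j. \tag{3}$$

This is clear if $x=y$. Otherwise, let $R>0$ be the larger of the radii of $C_i^*$ about $c_i$ and of $C_j^*$ about $c_j$. Then $\mathtt{dist}(x,z)\ge\mathtt{dist}(c_i,c_j)-2R>2R\ge\mathtt{dist}(x,y)$.

Stop `r-msi` when $k$ clusters remain. A cluster of this run is *inner* if it lies in a class, and *mixed* otherwise. A merge is *mixed* if the cluster it creates is mixed.

**Lemma B.1.** *Among any $k+1$ simultaneously active clusters, two lie in the same class.*

*Proof.* We keep the active clusters in $k$ boxes, so that each box holds either a single mixed cluster or all the active inner clusters of one class. The lemma then follows by the pigeonhole principle.

Initially there is one box per class. A union of two inner clusters of the same class stays in their box. A union involving a mixed cluster takes over that cluster's box.

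It remains to consider a merge of inner clusters $A$ and $B$ from different classes. Name them so that $\mathtt{dist}_r(A,B)=\mathtt{dsum}(m_A,B)-\mathtt{cost}(B)$. If the box of $B$ held another cluster $B'$, then (3) would give

$$\mathtt{dist}_r(B',B)\le\mathtt{dsum}(m_{B'},B)-\mathtt{cost}(B)<\mathtt{dist}_r(A,B),$$

contrary to the greedy choice. So $B$ is alone in its box, and $A\cup B$ can take it over. □

*Proof of Theorem 3.2.* Give each point a weight equal to its distance from the medoid of its class, and let $w(S)$ be the total weight of a set $S$. Thus $w(\mathcal X)=\mathtt{cost}(\mathcal C^*)$.

The inclusion-maximal inner clusters of the run partition $\mathcal X$. Call them *blocks*, and number them $M_1,\dots,M_b$ so that $w(M_1)\ge\dots\ge w(M_b)$. An inner cluster that enters a mixed merge, or survives to the end, is a block. The output therefore arises from the $b$ blocks by the mixed merges alone, and there are $b-k$ of these.

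We claim that *the $t$-th last mixed merge has linkage distance at most $2w(M_t)$.*

Mark one point in each block. A mixed merge joins two unions of blocks, so it lowers the number of active clusters containing a mark by one. Every other merge takes place inside a block and leaves this number unchanged. Hence, just before the $t$-th last mixed merge, exactly $k+t$ active clusters contain a mark.

Discard those containing a mark of $M_1,\dots,M_{t-1}$. At least $k+1$ remain, so by Lemma B.1 two of them, $S$ and $T$, lie in the same class. Being inner, each lies in the block whose mark it contains, so $w(S),w(T)\le w(M_t)$. Proposition A.1(b), with $c$ the medoid of their class, gives $\mathtt{dist}_r(S,T)\le2w(M_t)$. The claim follows from the greedy choice.

By Proposition A.1(a), each block satisfies $\mathtt{cost}(M_t)\le 2w(M_t)$. By (1) and the claim, the cost of the output is at most

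$$\sum_{t=1}^{b}2w(M_t)+\sum_{t=1}^{b-k}2w(M_t)\le4w(\mathcal X)=4\,\mathtt{cost}(\mathcal C^*).\qquad\square$$

### B.2 Proof of Theorem 3.3

*Proof.* Let `msi` merge $A$ and $B$. Put $W=\mathtt{cost}(A\cup B)$, and let $F$ be the total cost of the other clusters, so that $\mathtt{cost}(\mathcal C^m)=F+W$. By (1), the greedy choice of `r-msi`, and Proposition A.1 with $c=m_{A\cup B}$,

$$\mathtt{cost}(\mathcal C^r)\le F+\big(\mathtt{cost}(A)+\mathtt{cost}(B)\big)+\mathtt{dist}_r(A,B)\le F+2W+2W.\qquad\square$$

## C PROOF OF THEOREM 4.1

*Proof.* Define $A$, $B$, $W$, $F$ and $c$ as in Appendix B.2, and put $D=\mathtt{dsum}(r_A,A)+\mathtt{dsum}(r_B,B)$. The hypothesis and Proposition A.1(a) give $D\le2\alpha W$.

Assigning every point to its representative in $\mathcal C$ costs at most $\alpha F+D$. The merge made by `f-msi` moves the smaller cluster to the representative of the larger one. By the triangle inequality, this adds at most its linkage distance, which is at most $\mathtt{dist}_f(A,B)$. Moreover,

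$$\mathtt{dist}_f(A,B)\le|A|\,\mathtt{dist}(r_A,c)+|B|\,\mathtt{dist}(r_B,c)\le D+W.$$

The last step sums $\mathtt{dist}(r_A,c)\le\mathtt{dist}(r_A,x)+\mathtt{dist}(x,c)$ over $x\in A$, and does the same for $B$. Replacing representatives by medoids cannot raise the cost, so

$$\mathtt{cost}(\mathcal C^f)\le\alpha F+2D+W\le(4\alpha+1)(F+W).\qquad\square$$

## D ANALYSIS OF THE LAZY EDGE-HEAP IMPLEMENTATION

Algorithm 3 of the source keeps a heap with two kinds of entries. Each edge $uv$ has a *regular* entry, whose current value is $\mathtt{dist}_f(C_u,C_v)$. An active vertex $v$ receives a *special* entry, with current value $K|C_v|$, as soon as it has no active neighbor. Neighbor counters detect these events in $O(m+n)$ total time. The *key* of an entry is the value it had at its latest insertion.

Each iteration removes an entry of minimum key and does one of the following:

- If the entry involves an inactive vertex, it is discarded.
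- Otherwise, if its value has changed, it is reinserted.
- Otherwise it triggers a merge. A regular entry merges $C_u$ and $C_v$. A special entry merges $C_v$ into any other active cluster $C_u$, keeping $u$ as the representative.

**Correctness.** Let $\lambda$ be the common value in (2). A minimizer of $\pi$ has an entry of value at most $\lambda$, namely its lightest edge to an active vertex or its special entry. Keys never exceed values, so an entry that triggers a merge has value at most $\lambda$. A regular entry therefore gives a closest pair. For a special entry,

$$K|C_v|\le\lambda\le\mathtt{dist}_f(C_u,C_v)=K\min\{|C_u|,|C_v|\},$$

so the pair is again closest, and $|C_v|\le|C_u|$ as the inheritance rule requires.

**Complexity Analysis (proof of Theorem 4.3).** At most $m+n$ entries are created, and every heap operation takes $O(\log(m+n))$ time. It suffices to count reinsertions.

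Between consecutive insertions of an entry, one of its vertices must survive a merge. Special entries are therefore reinserted at most $n-1$ times in total.

For a reinsertion of an edge $uv$, let $s$ be the value of $\min\{|C_u|,|C_v|\}$ at its previous insertion. Put $\tau=n/\sqrt m$.

- **Case $s<\tau$.** For a fixed edge, the positive integer $s$ strictly increases from one reinsertion to the next. This case occurs at most $m\tau=n\sqrt m$ times.
- **Case $s\ge\tau$.** Charge the reinsertion to a merge that an endpoint, say $u$, has survived since the previous insertion. At that merge, $v$ represented an active cluster of size at least $\tau$. There are at most $n/\tau=\sqrt m$ such clusters, and an edge charges a given merge at most once. This case also occurs at most $n\sqrt m$ times.

Hence there are $O(m+n\sqrt m)$ heap operations. □
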